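# The Worst-Case Data-Generating Probability Measure via a Clipped Gibbs Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of the main theorem of Zou, Perlaza, Esnaola, and Altman (2024): a probability measure that maximizes the expected loss under a relative entropy constraint is unique, is a Gibbs measure, and meets the constraint with equality. The maximizer is compared with an exponential tilt that is clipped using the maximizer's own density. One inequality shows that the two measures coincide and that nothing was clipped. The proof uses no Lagrange multiplier, duality, differentiation, or case analysis, and it assumes neither a bounded loss nor an exponential moment. The original statement requires a nondegeneracy condition. The condition used here is necessary, so the theorem is proved in every instance in which its conclusion is true.

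## Introduction

The worst-case data-generating probability measure is the maximizer of the expected loss of a model over a relative entropy ball. Theorem 1 of (Zou et al. 2024) asserts that this maximizer, if it exists, is a Gibbs measure on the boundary of the ball. The expressions for sensitivities and generalization gaps in that work are all written in terms of this measure.

The theorem has an easy side and a harder side. If a Gibbs measure is already known to lie on the boundary, a classical identity shows that it is the only maximizer. The harder side is to produce such a Gibbs measure from the mere existence of a maximizer. For unbounded losses, the partition function can become infinite before the Gibbs family reaches the boundary, so a continuity argument along that family does not suffice.

### Related Works

The theorem has a long history outside machine learning, and three approaches to its harder side are relevant here.

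The first approach studies the log-partition function. The regular case is solved in (Breuer and Csiszár 2013a), and three irregular cases are treated separately in (Breuer and Csiszár 2013b, Propositions 1–3). When the Gibbs family stops short of the boundary, the optimal value is computed using sequences of truncated tilts and mixtures, and is then shown not to be attained. These papers are the closest to the present one.

The second approach is Lagrangian duality; see (Luenberger 1969) for the method and (Hu and Hong 2013) for the dual form of this problem. In its most economical version, a multiplier is obtained by separation and shown to be nonzero. The penalized problem is then solved by the Gibbs variational formula, whose extension to losses without known exponential moments needs a truncation and a passage to the limit. Complementary slackness places the solution on the boundary. A complete treatment by duality, for general divergences, appears in (Csiszár and Breuer 2015, Lemma 4 and Theorem 2) and builds on (Csiszár and Matúš 2012).

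The third approach views the maximizer as an information projection. The exponential form of such projections is obtained in (Csiszár 1975, Theorem 3.1) by differentiation along segments and the Hahn–Banach theorem. The reduction to a projection, the support, and the sign of the exponent require additional arguments.

Zou et al. (2024) defer their own proof to a report (Zou et al. 2023, Appendix A), which is neither used nor re-examined here. The identity behind the easy side is classical (Csiszár 1975). Recent accounts of it include (Perlaza and Bisson 2025) and (Dymetman 2026).

### Contributions

The contribution is a two-step proof of the harder side. The Gibbs family is replaced by a clipped family, which exists for every parameter and always reaches the boundary of the ball. The member on the boundary is then shown to equal the maximizer. The only tools are dominated convergence, the intermediate value theorem, and Gibbs' inequality, each used once in these two steps. Positivity of the density, finiteness of the partition function, and equality in the constraint follow together, without separate arguments.

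Calibrating a tilt by the intermediate value theorem is the usual argument for bounded losses, and no simplification is claimed for that special case. Truncated tilts are familiar from the proof of Cramér's theorem (Dembo and Zeitouni 2009), and clipped likelihood ratios from robust testing (Huber 1965). Showing afterwards that a truncation is inactive is a common device in the theory of differential equations. What appears to be new is the use of the maximizer's density as the clipping level. This choice gives the clipping error a favorable sign, so the clip need not be removed by a limit.

### Notation

The set of probability measures that are absolutely continuous with respect to a probability measure $Q$ is denoted by $\triangle_Q$. For $P\in\triangle_Q$ with density $p=\mathrm dP/\mathrm dQ$, the relative entropy is
$$
D(P\|Q)=\int p\log p\,\mathrm dQ,
$$
with $0\log 0=0$. Gibbs' inequality states that $D(P\|Q)\ge 0$, with equality only if $P=Q$. Densities are determined up to null sets, and equalities between them are understood accordingly. The positive part of a real $a$ is $a^+=\max\{a,0\}$.

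## Problem Formulation

Fix a model $\boldsymbol\theta$, a probability measure $P_S$ on the space $\mathcal X\times\mathcal Y$ of data points, and a real $\gamma>0$. The loss of the model is a measurable function $\ell:\mathcal X\times\mathcal Y\to[0,+\infty]$, whose dependence on $\boldsymbol\theta$ is omitted. The problem under study is
$$
\max_{P\in\triangle_{P_S}}\ \int \ell\,\mathrm dP
\qquad\text{s.t.}\qquad D(P\|P_S)\le\gamma. \tag{1}
$$
A measure in $\triangle_{P_S}$ that satisfies the constraint is called *feasible*. The supremum of the objective over the feasible measures is denoted by $v\in[0,+\infty]$.

The log-partition function is $\mathsf J(t)=\log\int e^{t\ell}\,\mathrm dP_S$. For each $\beta>0$ with $\mathsf J(1/\beta)<+\infty$, the Gibbs measure $P_\beta$ is defined by
$$
\frac{\mathrm dP_\beta}{\mathrm dP_S}=\exp\left(\frac{\ell}{\beta}-\mathsf J\left(\frac1\beta\right)\right). \tag{2}
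$$

The problem in (1) is called *nondegenerate* if
$$
P_S(\ell>v)>0, \tag{3}
$$
that is, if the worst expected loss is smaller than the essential supremum of the loss.

## Analysis of the Optimization Problem

### The Solution

Part (a) of the following theorem is (Zou et al. 2024, Theorem 1), with condition (3) made explicit. Part (b) shows that this condition discards no instance in which the conclusion holds. It also covers the reading of the original statement in which a suitable $\beta$ is assumed to exist.

**Theorem 1.**

*(a) Assume that (3) holds and that the problem in (1) has a solution $P^\star$. Then the solution is unique, and there exists $\beta>0$ such that $\mathsf J(1/\beta)<+\infty$, $P^\star=P_\beta$, and*
$$
D(P_\beta\|P_S)=\gamma. \tag{4}
$$

*(b) Conversely, if $\beta>0$ satisfies $\mathsf J(1/\beta)<+\infty$ and (4), then $P_\beta$ is the unique solution to (1), and (3) holds.*

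*Proof.* Steps 1 and 2 prove (a) except for uniqueness. Step 3 is the classical verification, which gives (b) and hence uniqueness.

*Step 1: A clipped tilt reaches the boundary.* By (3), $v$ is finite. Since $P_S$ is feasible, $\int\ell\,\mathrm dP_S\le v$. Thus $u=\ell-v$ is integrable with respect to both $P_S$ and $P^\star$, and $\int u\,\mathrm dP^\star=0$. Let
$$
p=\frac{\mathrm dP^\star}{\mathrm dP_S},\qquad b=\max\{1,p\}.
$$
The functions $b$, $b|u|$, and $b\log b$ are $P_S$-integrable, because $b\le 1+p$ and $0\le b\log b\le 1+p\log p$. For $t\ge0$, define the probability measure $R_t$ by
$$
w_t=\min\{e^{tu},b\},\qquad c_t=\int w_t\,\mathrm dP_S,\qquad \frac{\mathrm dR_t}{\mathrm dP_S}=\frac{w_t}{c_t}. \tag{5}
$$
Since $0<w_t\le b$ and $|w_t\log w_t|\le 1+b\log b$, dominated convergence shows that
$$
D(R_t\|P_S)=\frac1{c_t}\int w_t\log w_t\,\mathrm dP_S-\log c_t
$$
is finite and continuous in $t$. It vanishes at $t=0$, as $w_0=1$.

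For $t>0$, it holds that $w_t\ge1$ where $u>0$, and $uw_t=ue^{tu}\ge-1/t$ where $u\le0$. Hence,
$$
c_t\int u\,\mathrm dR_t\ \ge\ \int u^+\,\mathrm dP_S-\frac1t,
$$
which is positive for large $t$ by (3). For such $t$, the expected loss under $R_t$ exceeds $v$, so $D(R_t\|P_S)>\gamma$. The intermediate value theorem therefore yields $t>0$ with $D(R_t\|P_S)=\gamma$. Fix this $t$, drop the subscripts, and write $r=w/c$. Since $R$ is feasible,
$$
\int r\log r\,\mathrm dP_S=\gamma\qquad\text{and}\qquad\int u\,\mathrm dR\le0. \tag{6}
$$

*Step 2: Nothing is clipped.* Let $\delta=(tu-\log b)^+$ be the amount clipped from the exponent, so that
$$
\log r=tu-\delta-\log c. \tag{7}
$$
As $0\le\delta\le t|u|$, every term in (7) is integrable with respect to both $R$ and $P^\star$. Integrating (7) with respect to $R$ and using (6) gives $\gamma\le-\log c$. Hence $c<1$, and
$$
r=\frac bc>p\qquad\text{wherever }\delta>0. \tag{8}
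$$
From $D(P^\star\|P_S)\le\gamma$ and (6)–(8), it follows that
$$
\begin{aligned}
D(P^\star\|R)&=D(P^\star\|P_S)-\int p\log r\,\mathrm dP_S\\
&\le\int(r-p)\log r\,\mathrm dP_S\\
&=t\int u\,\mathrm dR-\int(r-p)\,\delta\,\mathrm dP_S\ \le\ 0.
\end{aligned} \tag{9}
$$
The last equality uses $\int u\,\mathrm dP^\star=0$ and $\int(r-p)\,\mathrm dP_S=0$.

By Gibbs' inequality, $p=r$ almost surely with respect to $P_S$. Then (8) forces $\delta=0$ almost surely, and (7) becomes $p=e^{t(\ell-v)}/c$. Since $p$ integrates to one, $\mathsf J(t)=tv+\log c<+\infty$. Thus $P^\star=R=P_\beta$ with $\beta=1/t$, and (4) is the equality in (6).

*Step 3: Verification.* Let $\beta>0$ satisfy $\mathsf J(1/\beta)<+\infty$, and let $P\in\triangle_{P_S}$. By (2),
$$
\log\frac{\mathrm dP}{\mathrm dP_\beta}+\frac\ell\beta=\log\frac{\mathrm dP}{\mathrm dP_S}+\mathsf J\left(\frac1\beta\right)\qquad P\text{-almost surely.}
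$$
Each term has a $P$-integrable negative part, since $\ell\ge0$ and $s\log s\ge-1$ for $s\ge0$. Integration gives the following equality in $[0,+\infty]$:
$$
\int\ell\,\mathrm dP+\beta D(P\|P_\beta)=\beta D(P\|P_S)+\beta\,\mathsf J\left(\frac1\beta\right). \tag{10}
$$
Under (4), the choice $P=P_\beta$ gives $\int\ell\,\mathrm dP_\beta=\beta\gamma+\beta\mathsf J(1/\beta)<+\infty$. Hence every feasible $P$ satisfies
$$
\int\ell\,\mathrm dP+\beta D(P\|P_\beta)\le\int\ell\,\mathrm dP_\beta,
$$
and $P_\beta$ is the unique solution.

Finally, suppose that (3) fails, so that $\ell\le v=\int\ell\,\mathrm dP_\beta$ almost surely with respect to $P_S$. The density in (2) is positive, so $\ell=v$ almost surely. Then $P_\beta=P_S$, which contradicts (4). ∎

The following example exhibits the obstacle that the clip removes.

**Example 1.** Assume that, under $P_S$, the loss has a density proportional to $e^{-s}(1+s)^{-3}$ on $[0,+\infty)$. Then $P_\beta$ is defined only for $\beta\ge1$. For these values, $\mathsf J(1/\beta)\ge0$, and thus
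$$
D(P_\beta\|P_S)\le\int\ell\,\mathrm dP_\beta\le\int\ell e^{\ell}\,\mathrm dP_S<+\infty.
$$
If $\gamma$ exceeds the last integral, no Gibbs measure satisfies (4). Yet (3) holds, because the loss is unbounded and $v\le\gamma+\mathsf J(1)$ by (10). Theorem 1 therefore shows that (1) has no solution. This is an instance of the non-attainment result in (Breuer and Csiszár 2013b, Proposition 3), obtained here without computing $v$.

### The Degenerate Cases

Condition (3) is absent from the statement in (Zou et al. 2024). The next example shows that the existence of a maximizer alone does not suffice.

**Example 2.** Let $\ell$ take the values $0$ and $1$ with probability $1/2$ each under $P_S$, and let $\gamma=1$. The measure $P_S(\,\cdot\mid\ell=1)$ has expected loss $1$ and relative entropy $\log2<\gamma$. It solves (1), but it is not of the form (2) and does not lie on the boundary of the ball.

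More generally, assume that a solution $P^\star$ exists, that $v$ is finite, and that (3) fails. Then $v$ is the essential supremum of $\ell$, and $P^\star$ is concentrated on $\mathcal A=\{\ell=v\}$. Hence,
$$
\gamma\ge D(P^\star\|P_S)=D\big(P^\star\|P_S(\,\cdot\mid\mathcal A)\big)-\log P_S(\mathcal A)\ge-\log P_S(\mathcal A).
$$
Among problems that have a solution, (3) thus excludes only those in which $v=+\infty$, or in which the loss equals its essential supremum with probability at least $e^{-\gamma}$. Both exceptions are known (Breuer and Csiszár 2013b, Propositions 1 and 2).

## Analysis of the Expected Loss

For completeness, the sensitivity formula in (Zou et al. 2024, Theorem 3) is derived from (10). This derivation is the standard one; see (Perlaza and Bisson 2025, Lemma 3 and Theorem 4).

**Corollary 1.** *Let $\beta>0$ satisfy $\mathsf J(1/\beta)<+\infty$. For all $P,P'\in\triangle_{P_S}$,*
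$$
\int\ell\,\mathrm dP-\int\ell\,\mathrm dP'
=\beta\Big(D(P'\|P_\beta)-D(P\|P_\beta)-D(P'\|P_S)+D(P\|P_S)\Big), \tag{11}
$$
*whenever the right-hand side is defined, that is, contains no infinite terms of opposite signs.*

*Proof.* If $D(P\|P_\beta)$ were infinite, then so would be $D(P\|P_S)$ by (10), and the right-hand side would be undefined. Hence $D(P\|P_\beta)$ is finite, and
$$
\int\ell\,\mathrm dP=\beta\big(D(P\|P_S)-D(P\|P_\beta)+\mathsf J(1/\beta)\big).
$$
The same holds for $P'$. At most one of the two expressions is infinite, and subtracting them gives (11). ∎

The choice $P'=P_\beta$ yields (Zou et al. 2024, Theorem 2). Taking $P$ and $P'$ to be the empirical measures of two datasets, when these belong to $\triangle_{P_S}$, yields (Zou et al. 2024, Theorem 4).

## Conclusions and Final Remarks

The Gibbs form of the worst-case data-generating probability measure has been obtained by testing a maximizer against the single family in (5). The clipping level $b=\max\{1,p\}$ plays two roles. It inherits the integrability of the maximizer, so the family is defined and continuous for all parameters. It also dominates the maximizer's density, so the clipping term in (9) has the required sign. As a result, the log-partition function never has to be analyzed, and its finiteness at $1/\beta$ is a consequence of the proof.
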